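\documentclass[aps,reprint,prx,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,mathtools,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Efficiently learning number-conserving fermionic circuits of nearly linear depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
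Algorithms that learn an $n$-mode fermionic circuit by compressing its $t$ non-Gaussian gates take time exponential in $t$. We show that conservation of particle number makes typical circuits learnable in polynomial time up to nearly quadratic $t$. On a lattice of any dimension $d\ge2$, consider a circuit that alternates random hopping on blocks of polylogarithmic size with full layers of density--density interactions. We prove that it can be learned for up to $\Omega(n/\log^4 n)$ interaction layers. The algorithm uses experiments with at most three particles and is not told the layout. It returns a circuit with the same number of interaction gates that is close in diamond distance on the entire Fock space. The result extends to every architecture with blocks of this size on which two classical random walkers rarely meet. We also learn arbitrary circuits with up to $\frac16\binom nk$ $k$-body density interactions after an inverse-polynomial random perturbation of their orbitals.
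\end{abstract}
\maketitle

\section{INTRODUCTION}

A fermionic quantum processor alternates tunneling gates, which are Gaussian, with interaction gates, which are not~\cite{GC}. Calibrating such a device raises a learning problem: given black-box access to the circuit, find a description of it. Without interactions, this problem has efficient solutions~\cite{ODMZ,CZ}. The circuits of computational interest, however, have many interaction gates.

Following work on states by Mele and Herasymenko~\cite{MH}, Austin, Morales, and Gorshkov~\cite{AMG} gave a polynomial-time algorithm for $n$-mode circuits with a constant number $t$ of non-Gaussian gates. Iyer~\cite{Iyer} independently obtained running time $\mathrm{poly}(n,2^t)$. Both algorithms locate $O(t)$ modes that carry all the interactions and then perform full tomography on them. This is efficient only for $t=O(\log n)$, and there is nothing left to compress once $t$ is of order $n$. Reference~\cite{AMG} regards efficient learning for $t=\mathrm{poly}(n)$ as unlikely.

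Recent work reaches linearly many gates in structured or typical cases. Certain products of non-Gaussian blocks can be learned after an unknown Gaussian evolution~\cite{HSO,AAM}. Typical Clifford circuits can be learned with up to about $2n$ $T$ gates~\cite{AJEB} (see also Ref.~\cite{Haug}). A separate line of work learns circuits of constant depth~\cite{Huang} and random circuits without symmetry of logarithmic depth~\cite{FGZ,AHS} (see also Ref.~\cite{KW}). The hardness of learning deeper random circuits has been proposed as a cryptographic assumption~\cite{FGSY}.

In this work, we show that much deeper circuits are learnable when the gates conserve particle number, as they do in Hubbard dynamics and in the cluster Jastrow circuits of quantum chemistry~\cite{LUCJ}. For example, we learn an ensemble of nearest-neighbor circuits on a $\sqrt n\times\sqrt n$ torus with $\Theta(n/\log^4n)$ layers of interactions. Such a circuit has $\Theta(n^2/\log^4n)$ non-Gaussian gates, all of which may have maximal strength. Up to logarithms, its depth is the square of the time in which a light cone covers the torus. To our knowledge, no earlier polynomial-time algorithm learns random interacting circuits of comparable size or depth.

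Our starting point is to carry out the compression of Ref.~\cite{AMG} in a larger space. Among the $2n$ Majorana operators, every gate disturbs a constant number of directions. Among the $\binom n2$ two-particle states, every gate disturbs a single direction, and that direction is a Slater determinant. The disturbed subspace can therefore be resolved into individual gates, and its exponentially large many-body algebra is never needed. The main difficulty is to prove that the gates of a deep local circuit remain linearly independent in a quantitative sense. We reduce this to a bound on the number of encounters of two random walkers.

Several ingredients come from elsewhere. Few-particle experiments are standard for characterizing noninteracting optical networks~\cite{LOB}. Rare two-particle encounters were identified in Ref.~\cite{Yada} as the bottleneck for design formation in charge-conserving circuits. Our low-rank identity is the compact representation of a product of Householder matrices~\cite{SVL,Puglisi}. To find Slater determinants in a subspace, we use the lifting method of Refs.~\cite{FOOBI,JLV} followed by simultaneous diagonalization~\cite{LRA}. Our smoothed analysis follows the leave-one-out approach used for that method in Refs.~\cite{MSS,BCPV}. The analysis of local circuits is in the spirit of Tropp's bounds for random subdictionaries~\cite{Tropp08}. To handle the dependence between layers, we prove a matrix version of Khas'minskii's lemma~\cite{Khas}.

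Section~\ref{sec:review} fixes notation, and Sec.~\ref{sec:result} states the theorems. Section~\ref{sec:methods} describes the algorithm and the condition under which it succeeds. Section~\ref{sec:random} establishes that condition for random circuits. The longer proofs are collected in the Appendices.

\section{REVIEW: Number-conserving fermionic circuits}\label{sec:review}

The Fock space of $n$ modes is $\bigoplus_m\mc H_m$, where $\mc H_m=\wedge^m\Cx^n$ is the $m$-particle sector. If $X$ conserves particle number, $X^{(m)}$ denotes its restriction to $\mc H_m$. For a unit vector (an orbital) $v\in\Cx^n$, let $a^\dagger(v)=\sum_pv_pa_p^\dagger$ and $\hat n(v)=a^\dagger(v)a(v)$. We write $\hat n_p=\hat n(e_p)$. A matrix $g\in\mathrm U(n)$ defines the passive Gaussian unitary $\Gamma(g)=\bigoplus_m\wedge^mg$.

For a $k$-dimensional subspace $P\subseteq\Cx^n$ with orthonormal basis $v_1,\dots,v_k$, define
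\begin{align}
\phi_P=v_1\wedge\dots\wedge v_k,\qquad \Pi_P=\hat n(v_1)\cdots\hat n(v_k).
\end{align}
The Slater determinant $\phi_P$ is determined by $P$ up to a phase. The projector $\Pi_P$ vanishes on $\mc H_m$ for $m<k$. It equals $\phi_P\phi_P^\dagger$ on $\mc H_k$, and its range in $\mc H_{k+1}$ is $\phi_P\wedge\Cx^n$.

Our non-Gaussian gates are $e^{i\theta\Pi_P}$. The main case is $k=2$, where they coincide, up to passive Gaussian factors and a phase, with gates of Majorana weight four from Ref.~\cite{AMG}. Every number-conserving two-mode gate factors in this way, including the Jordan--Wigner images of nearest-neighbor SWAP and controlled-phase gates. These gates and passive Gaussian unitaries are universal for dual-rail qubits.

We write $\nrm{\cdot}$ for the Euclidean and spectral norms and $\nrm{\cdot}_2$ for the Frobenius norm. We set $\smin(V)=\min_{\nrm x=1}\nrm{Vx}$. Identifying subspaces with their projectors, telescoping gives
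\begin{align}
\nrm{\Gamma(g)-\Gamma(g')}&\le n\nrm{g-g'},\notag\\
\nrm{\Pi_P-\Pi_{P'}}&\le4k\nrm{P-P'}.\label{eq:lip}
\end{align}
The diamond distance, normalized to be at most one, between the channels of unitaries $U$ and $\hat U$ is at most $\nrm{U-\hat U}$. Classical time is counted in arithmetic operations.

\section{RESULT}\label{sec:result}

Fix a constant $k\ge2$. The unknown circuit is
\begin{align}
U=G_tK_t\cdots G_1K_1G_0,\quad K_j=e^{i\theta_j\hat n_1\cdots\hat n_k},\label{eq:promise}
\end{align}
where the $G_j$ are passive Gaussian unitaries. Throughout, we assume
\begin{align}
\lambda_j:=e^{i\theta_j}-1,\qquad|\lambda_j|\ge\sigma_0,
\end{align}
for a known $\sigma_0\in(0,1]$, so that no gate is almost the identity. Commuting the Gaussian unitaries to the left gives
\begin{align}
U=\Gamma(g)\,e^{i\theta_t\Pi_t}\cdots e^{i\theta_1\Pi_1},\qquad\Pi_j=\Pi_{P_j}.\label{eq:normal}
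\end{align}
Here $P_j$ is the space of orbitals on which gate $j$ acts, transported back to the input by the Gaussian part of the circuit. Let $V_j^{(m)}$ be a matrix whose columns form an orthonormal basis of the range of $\Pi_j^{(m)}$, and put
\begin{align}
V^{(m)}=\big(V_1^{(m)},\dots,V_t^{(m)}\big).
\end{align}

We say that an algorithm \emph{learns} $U$ if it outputs a circuit $\hat U$ of the form~\eqref{eq:promise}, with the same $t$, such that $\nrm{U-\hat U}\le\epsilon$ on the whole Fock space. The algorithm is not told $t$.

An \emph{$m$-particle experiment} uses the $n$ modes and one idle mode. It prepares an occupation basis state with at most $m$ particles, applies $U$ once, and measures all occupations. At most $m$ beam splitters are applied before $U$, and at most $m$ after it. These operations are available in both the fermionic and the qubit implementations of Ref.~\cite{AMG}.

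Our first theorem gives a deterministic criterion.

\begin{theorem}\label{thm:det}
Let $k=2$ and $n\ge4$, and suppose that $\smin(V^{(3)})\ge\sigma$ for a known $\sigma\in(0,1]$. Then $U$ can be learned with probability at least $1-\delta$ from nonadaptive three-particle experiments. The number of experiments and the classical time are $\mathrm{poly}(n,\sigma^{-1},\sigma_0^{-1},\epsilon^{-1},\log\delta^{-1})$.
\end{theorem}

The main result is that deep random circuits meet this criterion. An \emph{architecture} consists of partitions $\mc B_1,\dots,\mc B_L$ of the modes into blocks and of matchings $M_1,\dots,M_L$, where each pair of $M_l$ lies inside a block of $\mc B_l$. The associated random circuit is
\begin{align}
U=D_L\Gamma(g_L)\cdots D_1\Gamma(g_1).\label{eq:layered}
\end{align}
The $g_l$ are independent, and each is a direct sum of independent Haar-random unitaries on the blocks of $\mc B_l$. The layer $D_l$ applies a gate $e^{i\theta\hat n_p\hat n_{p'}}$ to each pair $\{p,p'\}\in M_l$. The angles may differ from gate to gate and need not be random.

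Let $R_l$ be the $n\times n$ matrix that averages a vector over each block of $\mc B_l$. It describes a walker that jumps to a uniformly random mode of its block. Define
\begin{align}
\chi=\max_{p,\,l}\max\Big\{&\sum_{l'\ge l}\nrm{R_{l'}R_{l'-1}\cdots R_le_p}^2,\notag\\
&\sum_{l'\le l}\nrm{R_{l'}R_{l'+1}\cdots R_le_p}^2\Big\}.\label{eq:chi}
\end{align}
This is the largest expected number of encounters of two independent walkers that start together and move forward or backward in time.

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property. Let $\delta\le1/2$ and $h=\log(n/\delta)$. Suppose that every block has at least $Ch^{10}$ modes and that $\chi\le1/(Ch^4)$. Then, with probability at least $1-\delta$, the circuit~\eqref{eq:layered} satisfies
\begin{align}
\nrm{V^{(3)\dagger}V^{(3)}-\id}\le1/2.\label{eq:gram}
\end{align}
In that event, Theorem~\ref{thm:det} applies with $\sigma=1/2$, and $U$ is learned in polynomial time without knowledge of the architecture.
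\end{theorem}

\begin{corollary}[Lattice circuits]\label{cor:lattice}
Let the modes be the sites of a $d$-dimensional cubic torus, tiled by cubes of even side with $q$ sites each. Use this tiling in odd layers and its translate by half a cube diagonal in even layers. There is a constant $C_d$ such that, for $d\ge2$, the hypotheses of Theorem~\ref{thm:random} hold whenever
\begin{align}
q\ge C_dh^{10},\qquad L\le n/(C_dh^4).
\end{align}
For $d=1$, they hold if in addition $L\le q^2/(C_1h^8)$.
\end{corollary}

Take $d=2$, $\delta=1/n$, $q=\Theta(\log^{10}n)$, and perfect matchings of neighboring sites. Each block unitary is a nearest-neighbor circuit of depth $O(q)$~\cite{Clements}. This gives the ensemble mentioned in the Introduction, in which an inverse-polylogarithmic fraction of all gates are non-Gaussian.

The same algorithm also handles adversarial circuits after a small perturbation, with no logarithmic loss in the number of gates.

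\begin{theorem}\label{thm:smooth}
Let $n\ge25k$, $t\le\frac16\binom nk$, and $0<\rho\le1$. Suppose that
\begin{align}
P_j=\spn\{v_{j,a}+\rho z_{j,a}:a=1,\dots,k\},
\end{align}
where the $v_{j,a}$ are arbitrary fixed vectors of norm at most one and the $z_{j,a}$ are independent centered complex Gaussian vectors with covariance $\id/n$. With probability at least $1-\delta$, the circuit is learned from nonadaptive $k$-particle experiments. The number of experiments and the classical time are $\mathrm{poly}(n,\rho^{-1},\sigma_0^{-1},\epsilon^{-1},\delta^{-1})$.
\end{theorem}

This describes any circuit~\eqref{eq:promise} whose interaction gates act on slightly misaligned orbitals. The choice $v_{j,a}=0$ covers Haar-random $G_j$. Since $\rho$ may be any inverse polynomial, the learnable circuits include accurate approximations of every polynomial-size dual-rail computation, once enough idle modes are added. They are thus as hard to simulate as general quantum circuits.

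\section{METHODS}\label{sec:methods}

We begin with the two algebraic facts behind the algorithm and the condition that makes it stable. Subsections~\ref{sec:alg1} and~\ref{sec:alg2} then describe its two stages. We abbreviate $\phi_j=\phi_{P_j}$ and $\Phi=(\phi_1,\dots,\phi_t)=V^{(k)}$.

A single particle does not feel the interactions, so $U^{(1)}=g$. We can therefore remove the Gaussian part and study
\begin{align}
S^{(m)}=(\wedge^mg)^\dagger U^{(m)}.
\end{align}

\begin{lemma}[Low-rank form of the interactions]\label{lem:lowrank}
Let $m\ge k$ and $V=V^{(m)}$. Then $S^{(m)}=\id+VTV^\dagger$, where $T$ is invertible and its inverse has blocks
\begin{align}
(T^{-1})_{ij}=\begin{cases}\lambda_j^{-1}\id,&i=j,\\-V_i^\dagger V_j,&i>j,\\0,&i<j.\end{cases}\label{eq:Tinv}
\end{align}
In particular, $\nrm{T^{-1}}\le\sigma_0^{-1}+t$.
\end{lemma}
\begin{proof}
Gate $j$ acts on $\mc H_m$ as $\id+\lambda_jV_jV_j^\dagger$. Let $\Lambda=\bigoplus_j\lambda_j\id$, and let $\Xi$ be the strictly lower block-triangular part of $V^\dagger V$. In the expansion of the ordered product, the terms involving $s+1$ gates sum to $V\Lambda(\Xi\Lambda)^sV^\dagger$. Since $\Xi\Lambda$ is nilpotent, summing over $s$ gives $T=(\Lambda^{-1}-\Xi)^{-1}$.
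\end{proof}

If the $\phi_j$ are linearly independent, the range of $S^{(k)}-\id$ is their span. To pick out the Slater determinants in this span, we use the map
\begin{align}
\Omega=\sum_pa_p^\dagger\otimes a_p:\ \mc H_k\otimes\mc H_k\to\mc H_{k+1}\otimes\mc H_{k-1},
\end{align}
which encodes the Pl\"ucker relations. The following properties are standard. Appendix~\ref{app:alg1} includes a proof.

\begin{lemma}[Properties of $\Omega$]\label{lem:omega}
(a) $\Omega(\phi_P\otimes\phi_P)=0$, and $\nrm{\Omega(\phi_P\otimes\psi)}\ge\dist(\psi,\Cx\phi_P)$ for all $\psi\in\mc H_k$.
(b) The nonzero singular values of $\Omega$ are at least one, and
\begin{align}
\dim\ker\Omega=\frac{n+1}{(k+1)(n-k+1)}\binom nk^2.
\end{align}
\end{lemma}

\begin{definition}[Regular circuit]\label{def:regular}
Let $m\in\{k,k+1\}$ and $0<\sigma\le\sigma_0$. The circuit is \emph{$(m,\sigma)$-regular} if the following hold.
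\begin{itemize}
\item[(R1)] $\smin(\Phi)\ge\sigma$ and $\smin(V^{(m)})\ge\sigma$.
\item[(R2)] For every complex symmetric matrix $c$ with zero diagonal, $\nrm{\Omega\sum_{i,j}c_{ij}\phi_i\otimes\phi_j}\ge\sigma\nrm c_2$.
\item[(R3)] $\nrm{V_i^{(m)\dagger}V_j^{(m)}}\ge\sigma\nrm{[\Pi_i,\Pi_j]}$ for all $i\ne j$, where the commutator is taken on the whole Fock space.
\end{itemize}
\end{definition}

Condition (R1) makes the span of the gates visible, and (R2) makes the gates identifiable within it. Condition (R3) says that whenever the order of two gates matters, it can be detected with $m$ particles.

\begin{lemma}[Learning guarantee]\label{lem:guarantee}
Given $m$ and $\sigma$, Algorithms~\ref{alg:one} and~\ref{alg:two} learn any $(m,\sigma)$-regular circuit with probability at least $1-\delta$. They use $\mathrm{poly}(n,\sigma^{-1},\epsilon^{-1},\log\delta^{-1})$ nonadaptive $m$-particle experiments and classical time.
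\end{lemma}

For two-body gates, all three conditions follow from one.

\begin{lemma}[Three-particle independence implies regularity]\label{lem:three}
If $k=2$, $n\ge4$, and $\smin(V^{(3)})\ge s$ with $0<s\le1$, then the circuit is $(3,\sigma)$-regular for $\sigma=\min\{\sigma_0,s^2,1/4\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:alg2}, and together they give Theorem~\ref{thm:det}.

In the rest of this section and in Appendices~\ref{app:alg1} and~\ref{app:alg2}, $x\lesssim y$ means $x\le(n/\sigma)^cy$ for a computable constant $c$ depending only on $k$. Condition (R1) forces $t\le\binom nk\lesssim1$. The accuracy parameter $\eta$ is always smaller than a sufficiently high fixed power of $\sigma/n$.

\subsection{Algorithm \ref{alg:one}}\label{sec:alg1}

The first stage finds the unordered set of subspaces $P_j$. It contains all the experiments.

\begin{lemma}[Few-particle tomography]\label{lem:tomo}
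For constant $m$, the matrices $U^{(1)},\dots,U^{(m)}$, including their phases, can be estimated within $\eta$ with probability at least $1-\delta$. This takes $\mathrm{poly}(n,\eta^{-1},\log\delta^{-1})$ nonadaptive $m$-particle experiments and classical time.
\end{lemma}

Let $\mc R=\spn\{\phi_j\}$, and let $\Sym^2\mc R$ be the symmetric subspace of $\mc R\otimes\mc R$. By Lemma~\ref{lem:omega}(a) and (R2),
\begin{align}
\mc K:=\Sym^2\mc R\cap\ker\Omega=\spn\{\phi_j\otimes\phi_j\}.\label{eq:K}
\end{align}
Identify $x\otimes y$ with the matrix $xy^T$. Elements of $\mc K$ then have the form $\Phi\diag(c)\Phi^T$, and two random elements determine the columns of $\Phi$. Below, $X^+$ denotes the pseudoinverse.

\begin{algorithm}[h]
\caption{Finding the orbitals of the interaction gates.}\label{alg:one}
\KwIn{Access to $U$; parameters $m,\sigma,\eta,\delta$.}
\KwOut{Estimates of $g$, $S^{(m)}$, and $\{P_j\}$.}
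Estimate $U^{(1)},\dots,U^{(m)}$. Round the first to a unitary $\hat g$, and form estimates of $S^{(k)}$ and $S^{(m)}$\;
Obtain $t$ and $\mc R$ from a truncated singular-value decomposition of $S^{(k)}-\id$, and compute $\mc K$\;
Draw standard Gaussian elements $X,X'\in\mc K$. Let $\hat\phi_j$ be unit eigenvectors of $X'X^+$ for its $t$ eigenvalues of largest modulus\;
Repeat the previous line $O(\log\delta^{-1})$ times, and keep a list that is close to a majority of the lists\;
Let $\hat P_j$ be the top $k$-dimensional eigenspace of the one-particle density matrix of $\hat\phi_j$\;
\end{algorithm}

\begin{lemma}[Recovering the orbitals]\label{lem:orbitals}
Suppose that the circuit is $(m,\sigma)$-regular and that $S^{(k)}$ is known with error $\lesssim\eta$. With probability at least $1-\delta$, Algorithm~\ref{alg:one} finds $t$ and subspaces that, after relabeling, satisfy $\nrm{\hat P_j-P_j}\lesssim\eta$.
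\end{lemma}

Appendix~\ref{app:alg1} proves Lemmas~\ref{lem:tomo} and~\ref{lem:orbitals}. All gates are extracted from the same matrix at once. Errors are therefore not amplified from gate to gate, as they could be if the gates were undone one at a time.

\subsection{Algorithm \ref{alg:two}}\label{sec:alg2}

Once the $P_j$ are known, so is $V=V^{(m)}$, and hence so is $T$. By Eq.~\eqref{eq:Tinv}, the diagonal of $T^{-1}$ gives the angles, and its triangular shape gives the order of the gates.

\begin{algorithm}[h]
\caption{Finding the angles and the order.}\label{alg:two}
\KwIn{The output of Algorithm~\ref{alg:one}; a threshold $\xi$.}
\KwOut{A circuit $\hat U$.}
Build $\hat V$ from the $\hat P_j$, and set $\hat T=\hat V^+(\hat S^{(m)}-\id)\hat V^{+\dagger}$\;
Read $\hat\lambda_j^{-1}$ from a diagonal entry of $(\hat T^{-1})_{jj}$, and set $\hat\theta_j=\arg(1+\hat\lambda_j)$\;
For $i\ne j$, draw an arrow $j\to i$ if $\nrm{(\hat T^{-1})_{ij}}>\xi$. Sort the labels topologically\;
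Return the gates $e^{i\hat\theta_j\Pi_{\hat P_j}}$ in this order, followed by $\Gamma(\hat g)$\;
\end{algorithm}

\begin{lemma}[Recovering the circuit]\label{lem:order}
Suppose that the circuit is $(m,\sigma)$-regular and that $g$, $S^{(m)}$, and the unordered subspaces $P_j$ are known with error $\lesssim\eta$. For a suitable $\xi\lesssim\eta$, Algorithm~\ref{alg:two} returns a circuit with $\nrm{\hat U-U}\lesssim\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:alg2}.

\section{RANDOM CIRCUITS}\label{sec:random}

We now prove Theorem~\ref{thm:random} from three lemmas, whose proofs are in Appendix~\ref{app:random}. Theorem~\ref{thm:smooth} is proved separately in Appendix~\ref{app:smooth}.

Many-body operators in this section act on $\mc H_3$. Define
\begin{align}
Q_l&=\sum_{\{p,p'\}\in M_l}\hat n_p\hat n_{p'},\qquad W_l=\wedge^3(g_l\cdots g_1),\notag\\
E_l&=W_l^\dagger Q_lW_l.
\end{align}
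Three particles cannot fill two disjoint pairs, so $Q_l$ is a sum of mutually orthogonal projectors. The columns of $V=V^{(3)}$ that belong to layer $l$ thus form an orthonormal basis of the range of $E_l$. We must show that these ranges are jointly close to orthogonal. The first lemma relates their average overlap to the random walk.

\begin{lemma}[Mean overlap]\label{lem:mean}
Let $g'_1,\dots,g'_s$ be independent block-Haar unitaries for partitions with averaging matrices $R'_1,\dots,R'_s$. Let $W=\wedge^3(g'_s\cdots g'_1)$, and let $Q$ be the projector of any matching. Then $\Ex\,W^\dagger QW$ is diagonal in the occupation basis. Its entry at a set $A$ of three modes is at most
\begin{align}
\frac32\sum_{p\in A}\nrm{R'_s\cdots R'_1e_p}^2.
\end{align}
\end{lemma}

The next lemma turns this into a bound in spectral norm. Call the sequence $E'_s=W_lE_{l+s}W_l^\dagger$, $s\ge1$, the \emph{forward run} from $l$, where $W_0=\id$. Call $E'_s=W_lE_{l-s}W_l^\dagger$ the \emph{backward run} from $l$.

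\begin{lemma}[Accumulated overlap]\label{lem:accum}
Let $(E'_s)$ be a forward or backward run, let $Y$ be a fixed operator on $\mc H_3$, and let $\tau,u>0$. Set $X_s=Y^\dagger E'_sY$ if this operator has norm at most $\tau$, and $X_s=0$ otherwise. Except with probability $3n^3e^{-u}$,
\begin{align}
\Big\lVert\sum_sX_s\Big\rVert\le u\,(20\chi\nrm Y^2+\tau).
\end{align}
\end{lemma}

The last lemma bounds a single term of such a sum.

\begin{lemma}[Overlap of two layers]\label{lem:pair}
Suppose that all blocks have at least $q\ge4$ modes, and let $1\le u\le\sqrt q$. For $l\ne l'$, except with probability $3n^2e^{-u}$,
\begin{align}
\nrm{E_{l'}E_l}^2\le\mu:=c_0u/\sqrt q,
\end{align}
where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Every term in Eq.~\eqref{eq:chi} is at least $1/n$, so $L\le n\chi\le n$. Let $q$ be the smallest block size, and put $u=8h$ and $\Sigma_l=\sum_{l'\le l}E_{l'}$. We apply Lemma~\ref{lem:pair} to all pairs of layers and Lemma~\ref{lem:accum} at most $2L+1$ times. The total failure probability is at most $12n^4e^{-u}\le\delta$. We work on the event that none of these applications fails.

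First, take the forward run from $0$ with $Y=\id$ and $\tau=1$. This gives $\nrm{\Sigma_L}\le2u$.

Second, take the backward run from $l$ with $Y=Q_l$ and $\tau=\mu$. By Lemma~\ref{lem:pair}, no term is truncated. Hence, for every $l$,
\begin{align}
\nrm{E_l\Sigma_{l-1}E_l}\le\tau_1:=u(20\chi+\mu).\label{eq:onevsall}
\end{align}

Third, condition on $g_1,\dots,g_l$. The forward run from $l$ is independent of these matrices, so we may take $Y=W_l\Sigma_l^{1/2}$ and $\tau=\tau_1$. For $l'>l$, Eq.~\eqref{eq:onevsall} gives
\begin{align}
\nrm{\Sigma_l^{1/2}E_{l'}\Sigma_l^{1/2}}=\nrm{E_{l'}\Sigma_lE_{l'}}\le\tau_1,
\end{align}
so again no term is truncated. Let $V_{\le l}$ and $V_{>l}$ collect the columns of $V$ from the layers up to $l$ and after $l$. Since $\nrm Y^2\le2u$,
\begin{align}
\nrm{V_{>l}^\dagger V_{\le l}}^2&=\nrm{\Sigma_l^{1/2}(\Sigma_L-\Sigma_l)\Sigma_l^{1/2}}\notag\\
&\le u^2(60\chi+\mu).\label{eq:cut}
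\end{align}

Finally, bisect the set of layers recursively. This writes $V^\dagger V-\id$ as a sum of $\lceil\log_2L\rceil$ matrices. Each is a direct sum of terms $\big(\begin{smallmatrix}0&Z^\dagger\\Z&0\end{smallmatrix}\big)$, where $Z$ is a submatrix of some $V_{>l}^\dagger V_{\le l}$. By Eq.~\eqref{eq:cut},
\begin{align}
\nrm{V^\dagger V-\id}=O\Big(h^2\sqrt{\chi+h/\sqrt q}\Big).
\end{align}
This is at most $1/2$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Let there be $N_c$ cubes along each side, so that $n=qN_c^d$. After one step, the walker is uniform on a cube. Each further step shifts that cube by half a side, with an independent uniform sign in every coordinate.

The binomial distribution with $s$ fair trials is unimodal, and its maximum is at most $(s+1)^{-1/2}$. It therefore gives mass at most $N_c^{-1}+(s+1)^{-1/2}$ to any residue class modulo $N_c$. After $s\ge1$ steps, the distribution $\pi$ of the walker thus satisfies
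\begin{align}
\nrm\pi^2\le\max_p\pi_p\le q^{-1}(N_c^{-1}+s^{-1/2})^d.
\end{align}
This holds in both time directions, so
\begin{align}
\chi\le2^d\Big(\frac Ln+\frac1q\sum_{s=1}^Ls^{-d/2}\Big).
\end{align}
The sum is at most $1+\log L$ for $d\ge2$ and at most $2\sqrt L$ for $d=1$.
\end{proof}

\section{CONCLUSION}

References~\cite{AMG,Iyer} learn every fermionic circuit with few non-Gaussian gates. We have shown that typical number-conserving circuits remain learnable with almost $n^2$ two-body gates, even when the gates are geometrically local. Experiments with three particles then determine the circuit at every filling, and the reconstruction never simulates its many-body dynamics. Since the algorithm needs outcome probabilities only to inverse-polynomial accuracy, it tolerates systematic errors of that size.

Several questions remain. Theorem~\ref{thm:random} requires blocks of polylogarithmic size, so it does not cover brickwork circuits in which every two-mode gate interacts. The learned circuit has the correct interaction gates, but its Gaussian layers need not have the original layout. Our polynomial bounds have not been optimized. Finally, regularity forces $t\le\binom nk$, so Theorem~\ref{thm:smooth} is within a factor of six of the limit of this method. We do not know whether random two-body circuits become computationally hard to learn shortly beyond $n^2$ gates.

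\appendix

\section{Details of Algorithm \ref{alg:one}}\label{app:alg1}

This Appendix proves Lemmas~\ref{lem:omega}, \ref{lem:tomo}, and~\ref{lem:orbitals}. We use the following consequence of the perturbation theorems of Weyl and Wedin~\cite{SS}.

\medskip
\noindent\textbf{(P)} Suppose that the nonzero singular values of $A$ are at least $s$ and that $\nrm{\hat A-A}\le\eta<s/4$. Discard the singular values of $\hat A$ below $s/2$. The resulting matrix has the rank of $A$. The projectors onto its row and column spaces are within $O(\eta/s)$ of those of $A$, and its pseudoinverse is within $O(\eta/s^2)$ of $A^+$.

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
(a) The sum defining $\Omega$ has the same form in every orthonormal basis of orbitals, so we may take $P=\spn\{e_1,\dots,e_k\}$. The vectors $a_p^\dagger\phi_P$ vanish for $p\le k$ and are orthonormal for $p>k$. Thus
\begin{align}
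\nrm{\Omega(\phi_P\otimes\psi)}^2=\sum_{p>k}\langle\psi,\hat n_p\psi\rangle.
\end{align}
On $\mc H_k$, the operator $\sum_{p>k}\hat n_p$ has integer spectrum and kernel $\Cx\phi_P$.

(b) Extend $\Omega$ to the ordinary tensor square of the Fock space, and let $\hat N=\sum_p\hat n_p$. The anticommutation relations give $[\Omega,\Omega^\dagger]=\hat N\otimes\id-\id\otimes\hat N$. Hence $\Omega$ is the raising operator of a unitary representation of $\mathfrak{su}(2)$ on $\bigoplus_j\mc H_{k+j}\otimes\mc H_{k-j}$, in which the summand $j$ has weight $j$. A raising operator maps the weight-zero space onto the weight-one space, with singular values $\sqrt{s(s+1)}$ for integer spins $s$. The kernel therefore has dimension $\binom nk^2-\binom n{k+1}\binom n{k-1}$, which equals the stated expression.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tomo}]
Let $\tilde U$ be $U$ extended by the identity on the idle mode. On the $r$-particle sector of the $n+1$ modes, it acts as $U^{(r)}\oplus U^{(r-1)}$.

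Let $A,B$ be sets of $r\le m$ modes, with $A\setminus B=\{p_1,\dots,p_s\}$ and $B\setminus A=\{p'_1,\dots,p'_s\}$. For $z\in\{\pm1,\pm i\}^s$, the state
\begin{align}
\psi_z=\prod_{a=1}^s\frac{a_{p_a}^\dagger+z_aa_{p'_a}^\dagger}{\sqrt2}\,|A\cap B\rangle
\end{align}
can be prepared from $|A\rangle$ with $s$ beam splitters. Averaging over uniform $z$ gives
\begin{align}
|A\rangle\langle B|=\pm2^s\,\Ex_z\big[z_1\cdots z_s\,\psi_z\psi_z^\dagger\big],
\end{align}
with a known sign. Apply this identity at both the input and the output. It expresses each product
\begin{align}
\langle A'|\tilde U|A\rangle\,\overline{\langle B'|\tilde U|B\rangle}\label{eq:products}
\end{align}
as a linear combination of outcome probabilities of $m$-particle experiments, with total coefficient weight at most $4^m$. By Hoeffding's inequality, all $n^{O(m)}$ products can be estimated to any inverse-polynomial accuracy within the stated resources.

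We now proceed by induction on $r$, starting from $U^{(0)}=1$. The unitary $U^{(r-1)}$ has an entry of modulus at least $n^{-(r-1)/2}$. Choose $B,B'$ to contain the idle mode and to index the largest entry of our estimate of $U^{(r-1)}$. Dividing Eq.~\eqref{eq:products} by the conjugate of that entry gives all entries of $U^{(r)}$. Each of the $m$ steps increases the error by a factor $n^{O(m)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbitals}]
By Lemma~\ref{lem:lowrank} and (R1), the matrix $S^{(k)}-\id=\Phi T\Phi^\dagger$ has rank $t$ and range $\mc R$. Its nonzero singular values are at least $\sigma^2/(\sigma^{-1}+t)$. By (P), we obtain $t$ exactly, and we obtain the projector $\Pi$ onto $\Sym^2\mc R$ with error $\lesssim\eta$.

Any $X\in\Sym^2\mc R$ equals $\sum_{i,j}c_{ij}\phi_i\otimes\phi_j$ for a symmetric matrix $c$. Let $c^\circ$ be its off-diagonal part. Since $\nrm\Phi^2\le t$ and $\Omega$ annihilates the diagonal terms, (R2) gives
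\begin{align}
\dist\big(X,\spn\{\phi_j\otimes\phi_j\}\big)\le t\nrm{c^\circ}_2\le\frac t\sigma\nrm{\Omega X}.
\end{align}
This proves Eq.~\eqref{eq:K} and shows that the nonzero singular values of $\Omega\Pi$ are at least $\sigma/t$. The projector $\Pi_{\mc K}$ onto $\mc K$ equals $\Pi$ minus the projector onto the row space of $\Omega\Pi$. As $\nrm\Omega\le n$, (P) yields $\Pi_{\mc K}$ with error $\lesssim\eta$.

Let $Z,Z'$ be independent standard complex Gaussian vectors in $\mc H_k\otimes\mc H_k$. Write
\begin{align}
X&=\Pi_{\mc K}Z=\Phi\diag(c)\Phi^T,\notag\\
X'&=\Pi_{\mc K}Z'=\Phi\diag(c')\Phi^T,
\end{align}
where now $c,c'\in\Cx^t$. The density of $c$ is proportional to $\exp(-\nrm{\sum_jc_j\phi_j\otimes\phi_j}^2)$. Conditioned on the other coordinates, $c_j$ is therefore a complex Gaussian of variance one, and the same holds for $c'_j$. Such a variable lies in a given disk of radius $s$ with probability at most $s^2$. Also, $|c_j|\le\nrm Z/\sigma^2$.

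Put $\alpha_j=c'_j/c_j$. By Markov's inequality and a union bound, the following hold together with probability at least $2/3$: $\nrm Z,\nrm{Z'}\lesssim1$; $|c_j|\gtrsim1$ for all $j$; and the numbers $0,\alpha_1,\dots,\alpha_t$ have pairwise distances at least some $\gamma\gtrsim1$. On this event, the nonzero singular values of $X$ are $\gtrsim1$. By (P), we compute
\begin{align}
F=X'X^+=\Phi\diag(\alpha)\Phi^+=\sum_j\alpha_jF_j
\end{align}
with error $\lesssim\eta$. Here $F_j=\phi_je_j^T\Phi^+$ is a spectral projector of $F$, and $1\le\nrm{F_j}\le1/\sigma$.

The resolvent of $F$ is
\begin{align}
(z-F)^{-1}=\sum_j\frac{F_j}{z-\alpha_j}+\frac{\id-\Phi\Phi^+}{z}.
\end{align}
Its norm is $\lesssim1$ outside the open disks of radius $\gamma/3$ around $0,\alpha_1,\dots,\alpha_t$. By a Neumann series, the computed matrix $\hat F$ has no eigenvalue outside these disks, and there its resolvent differs from that of $F$ by $\lesssim\eta$. Integrating around the disk at $\alpha_j$ shows that this disk contains exactly one eigenvalue of $\hat F$, with spectral projector within $\lesssim\eta$ of $F_j$. These are the $t$ eigenvalues of largest modulus. Their unit eigenvectors equal the $\phi_j$, up to phases and errors $\lesssim\eta$.

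To amplify the success probability, compare two lists by their largest error after optimizing over labels and phases. This pseudometric can be computed by bipartite matching. Among $O(\log\delta^{-1})$ independent runs, a majority meet the error bound above, except with probability $\delta$. Then some list is within twice that bound of a majority of the lists, and any such list has at most three times that error.

Finally, the one-particle density matrix of $\phi_j$ is the projector onto $P_j$. That of $\hat\phi_j$ differs from it by $\lesssim\eta$, so (P) gives $\nrm{\hat P_j-P_j}\lesssim\eta$.
\end{proof}

\section{Details of Algorithm \ref{alg:two}}\label{app:alg2}

Here we analyze the second stage, derive the learning guarantee, and prove the three-particle criterion.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
For the analysis, label the gates in their true order. Relabeling only permutes the blocks of the matrices involved. By Eq.~\eqref{eq:lip}, $\nrm{\Pi_{\hat P_j}-\Pi_j}\lesssim\eta$. We are free to choose the basis $V_j$, and we take the isometric factor in the polar decomposition of $\Pi_j\hat V_j$. Then $\nrm{\hat V-V}\lesssim\eta$.

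By Lemma~\ref{lem:lowrank} and (R1), $T=V^+(S^{(m)}-\id)V^{+\dagger}$, and $\nrm{V^+},\nrm{T^{-1}}\lesssim1$. It follows that
\begin{align}
\nrm{\hat T^{-1}-T^{-1}}\le\xi
\end{align}
for a computable $\xi\lesssim\eta$, which we use as the threshold. Since $|\lambda_j^{-1}|\ge1/2$, the diagonal blocks give $|e^{i\hat\theta_j}-e^{i\theta_j}|\lesssim\eta$.

If the algorithm draws an arrow $j\to i$, then $(T^{-1})_{ij}\ne0$, and so $i>j$. The graph is therefore acyclic. Suppose that $i>j$ but the output places $i$ before $j$. Then there is no arrow $j\to i$, so $\nrm{V_i^\dagger V_j}\le2\xi$. By (R3), on the whole Fock space,
\begin{align}
\nrm{[e^{i\theta_i\Pi_i},e^{i\theta_j\Pi_j}]}\le4\nrm{[\Pi_i,\Pi_j]}\le8\xi/\sigma.
\end{align}
The output order can be sorted into the true order by at most $t^2/2$ adjacent transpositions, each of which exchanges such a pair. Using the output order thus changes $U$ by at most $4t^2\xi/\sigma$. Replacing $g$, $P_j$, and $\theta_j$ by their estimates adds an error $\lesssim\eta$, by Eq.~\eqref{eq:lip} and the triangle inequality.
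\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guarantee}]
Take $\eta=\epsilon(\sigma/n)^c$ for a sufficiently large constant $c$. Apply Lemmas~\ref{lem:tomo} and~\ref{lem:orbitals}, each with failure probability $\delta/2$, and then Lemma~\ref{lem:order}. All matrices have dimension $n^{O(k)}$. Every output gate is a passive Gaussian conjugate of $e^{i\hat\theta_j\hat n_1\cdots\hat n_k}$, so $\hat U$ has the form~\eqref{eq:promise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $\mc E_j=\phi_j\wedge\Cx^n$. The hypothesis says that
\begin{align}
\Big\lVert\sum_jx_j\Big\rVert^2\ge s^2\sum_j\nrm{x_j}^2\label{eq:indep}
\end{align}
for all $x_j\in\mc E_j$. The same inequality then holds for $x_j\in\mc E_j\otimes\mc H_1$.

(R1) Apply Eq.~\eqref{eq:indep} to $x_j=c_ja_p^\dagger\phi_j$, and sum over $p$. Since $\sum_p\nrm{a_p^\dagger\psi}^2=(n-2)\nrm\psi^2$ on $\mc H_2$, we obtain $\nrm{\Phi c}\ge s\nrm c$.

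(R2) Put $\psi_i=\sum_jc_{ij}\phi_j$. The vector $\Omega(\phi_i\otimes\psi_i)$ lies in $\mc E_i\otimes\mc H_1$. Equation~\eqref{eq:indep}, Lemma~\ref{lem:omega}(a), and $\smin(\Phi)\ge s$ give
\begin{align}
\Big\lVert\Omega\sum_i\phi_i\otimes\psi_i\Big\rVert^2&\ge s^2\sum_i\dist(\psi_i,\Cx\phi_i)^2\notag\\
&\ge s^4\sum_{i\ne j}|c_{ij}|^2.
\end{align}

(R3) Choose orthonormal bases $v_1,v_2$ of $P_i$ and $v'_1,v'_2$ of $P_j$ with $\langle v_a,v'_b\rangle=\kappa_a\delta_{ab}$ and $\kappa_1\ge\kappa_2\ge0$. Since $\nrm{[\hat n(v),\hat n(v')]}\le2|\langle v,v'\rangle|$, we have $\nrm{[\Pi_i,\Pi_j]}\le4\kappa_1$. As $n\ge4$, there is a plane $P$ that contains $v_2,v'_2$ and is orthogonal to $v_1,v'_1$. The unit vectors $v_1\wedge\phi_P\in\mc E_i$ and $v'_1\wedge\phi_P\in\mc E_j$ have overlap $\kappa_1$. Hence $\nrm{V_i^{(3)\dagger}V_j^{(3)}}\ge\kappa_1$.
\end{proof}

\section{Technical lemmas for random circuits}\label{app:random}

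This Appendix proves Lemmas~\ref{lem:mean}, \ref{lem:accum}, and~\ref{lem:pair}. We need three standard tools.

First, for Hermitian $H$, the map $X\mapsto\tr\exp(H+\log X)$ is concave on positive definite matrices~\cite{Lieb}.

Second, let $X_s$ be an adapted sequence of $N\times N$ matrices with $0\le X_s\le\tau\id$, and write $\Ex_s$ for the expectation conditioned on the first $s$ steps. Except with probability $Ne^{-u}$,
\begin{align}
\sum_sX_s\le2\sum_s\Ex_{s-1}X_s+\tau u\id.\label{eq:chernoff}
\end{align}
This follows by the method of Ref.~\cite{Tropp11}. Indeed, $e^x\le1+2x$ on $[0,1]$, so $\log\Ex_{s-1}e^{X_s/\tau}\le2\Ex_{s-1}X_s/\tau$. By Lieb's theorem, $\tr\exp\big(\sum_{r\le s}(X_r-2\Ex_{r-1}X_r)/\tau\big)$ is a supermartingale with initial value $N$. Markov's inequality gives Eq.~\eqref{eq:chernoff}.

Third, let $f$ be a real function on $\mathrm U(b)$ that is $1$-Lipschitz in Frobenius norm. Under the Haar measure, $\Pr[f\ge\Ex f+s]\le e^{-cbs^2}$ for an absolute constant $c>0$~\cite{Meckes}.

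\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Under the group of block unitaries, $\mc H_3$ splits into inequivalent irreducible representations, labeled by the number of particles in each block. By Schur's lemma, averaging a diagonal operator over this group averages its entries over configurations with the same block occupations. A uniformly random permutation within each block has the same effect.

Consequently, $\Ex\,W^\dagger QW$ is diagonal. Its entry at $A$ is the probability that the set $A_s$, obtained from $A$ by $s$ such random permutations, contains a matched pair. The probabilities $\pi_p=\Pr[p\in A_s]$ form the vector $\pi=R'_s\cdots R'_1\sum_{p\in A}e_p$.

As for the symmetric exclusion process~\cite{Liggett}, we have
\begin{align}
\Pr[p,p'\in A_s]\le\pi_p\pi_{p'}\qquad(p\ne p').
\end{align}
This is an equality at $s=0$, and we check that each step preserves it. For $p,p'$ in different blocks, both sides are averaged in the same way. For $p,p'$ in one block $B$ of size $b$, the new left side is at most
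\begin{align}
\frac{(\sum_{r\in B}\pi_r)^2-\sum_{r\in B}\pi_r^2}{b(b-1)}\le\Big(\frac1b\sum_{r\in B}\pi_r\Big)^2,
\end{align}
and the last expression is the new right side.

Summing over the matching bounds the entry by $\nrm\pi^2/2$. The Cauchy--Schwarz inequality for the three terms of $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accum}]
Both kinds of run have the form $E'_s=W_s'^\dagger Q'_sW'_s$ with $W'_s=\wedge^3(g'_s\cdots g'_1)$. For a forward run, $g'_s=g_{l+s}$ and $Q'_s=Q_{l+s}$. For a backward run, $g'_s=g_{l+1-s}^\dagger$ and $Q'_s=Q_{l-s}$. In both cases, the $g'_s$ are independent block-Haar unitaries, and we reveal them in order. Put $\beta=5\chi$, and define
\begin{align}
\bar E_s=\Ex_{s-1}E'_s,\quad\bar\Sigma_s=\sum_{r\le s}\bar E_r,\quad F_s=\Ex_s\sum_{r>s}E'_r.
\end{align}
By Lemma~\ref{lem:mean}, both $W'_s\bar E_{s+1}W_s'^\dagger$ and $W'_sF_sW_s'^\dagger$ are diagonal. Thus $\bar E_{s+1}$ and $F_s$ commute. The same lemma and Eq.~\eqref{eq:chi} give
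\begin{align}
0\le\bar E_{s+1}\le F_s\le\beta\id.
\end{align}
For real numbers $0\le x\le y\le1$, we have $x/2+\log(1+y-x)\le\log(1+y)$. Because the two operators commute, this implies
\begin{align}
\frac{\bar E_{s+1}}{2\beta}+\log\Big(\id+\frac{F_s-\bar E_{s+1}}\beta\Big)\le\log\Big(\id+\frac{F_s}\beta\Big).\label{eq:commuting}
\end{align}

Consider the potential
\begin{align}
\Psi_s=\tr\exp\Big[\frac{\bar\Sigma_s}{2\beta}+\log\Big(\id+\frac{F_s}\beta\Big)\Big].
\end{align}
The matrix $\bar\Sigma_{s+1}$ is determined by the first $s$ steps, and $\Ex_sF_{s+1}=F_s-\bar E_{s+1}$. Lieb's theorem and Jensen's inequality therefore give
\begin{align}
\Ex_s\Psi_{s+1}\le\tr\exp\Big[\frac{\bar\Sigma_{s+1}}{2\beta}+\log\Big(\id+\frac{F_s-\bar E_{s+1}}\beta\Big)\Big].
\end{align}
By Eq.~\eqref{eq:commuting} and monotonicity of the trace exponential, the right side is at most $\Psi_s$.

Initially, $\Psi_0\le2n^3$. At the end of the run, $F_s=0$. Markov's inequality yields $\nrm{\sum_s\bar E_s}\le2\beta u$, except with probability $2n^3e^{-u}$. Finally, $\Ex_{s-1}X_s\le Y^\dagger\bar E_sY$, so the claim follows from Eq.~\eqref{eq:chernoff}.
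\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Assume $l<l'$. Condition on $w'=g_{l'-1}\cdots g_{l+1}$, and put $w=g_{l'}w'$. We write $i=(i_1,i_2)$ for pairs in $M_{l'}$ and $j=(j_1,j_2)$ for pairs in $M_l$.

\emph{Reduction to two particles.} The map $J:e_j\otimes e_x\mapsto e_{j_1}\wedge e_{j_2}\wedge e_x$ is a partial isometry with $JJ^\dagger=Q_l$. Define $J'$ in the same way for $M_{l'}$. Then $\nrm{E_{l'}E_l}=\nrm{J'^\dagger(\wedge^3w)J}$. The entry of this matrix in row $(i,y)$ and column $(j,x)$ is the minor of $w$ with rows $i_1,i_2,y$ and columns $j_1,j_2,x$.

Expand the minor into six terms. The two that contain $w_{yx}$ form the matrix $\Delta\otimes w$, where
\begin{align}
\Delta_{ij}=w_{i_1j_1}w_{i_2j_2}-w_{i_1j_2}w_{i_2j_1}.
\end{align}
Up to signs and exchanges within the pairs, the other four equal $w_{yj_2}w_{i_2j_1}w_{i_1x}$. The corresponding operator is a composition of three maps. A submatrix of $w$ replaces the index $x$ by $i$. A diagonal operator then multiplies by $w_{i_2j_1}$. Another submatrix of $w$ replaces $j$ by $y$. Therefore
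\begin{align}
\nrm{E_{l'}E_l}\le\nrm\Delta+4\max_{p,r}|w_{pr}|.\label{eq:split}
\end{align}
Each row of $g_{l'}$ is uniform on the unit sphere of a block, so $\Pr[|w_{pr}|^2>x]\le e^{-(q-1)x}$. Except with probability $n^2e^{-u}$, we thus have $\max_{p,r}|w_{pr}|^2\le u/(q-1)$.

\emph{A sum over blocks.} Let $\psi_i=g_{l'}^\dagger e_{i_1}\wedge g_{l'}^\dagger e_{i_2}$, and let $Y$ be the isometry with columns $w'e_{j_1}\wedge w'e_{j_2}$. Then
\begin{align}
\Delta^\dagger\Delta=\sum_{B\in\mc B_{l'}}X_B,\qquad X_B=\sum_{i\subset B}Y^\dagger\psi_i\psi_i^\dagger Y.
\end{align}
The $X_B$ are independent. A block of size $b$ contains at most $b/2$ pairs, and each of its vectors $\psi_i$ is isotropic in $\wedge^2\Cx^B$. Since these spaces are mutually orthogonal,
\begin{align}
\sum_B\Ex X_B\le\id/(q-1).\label{eq:meanXB}
\end{align}

\emph{The size of one term.} Let $H$ be the compression of $YY^\dagger$ to $\wedge^2\Cx^B$, so that $0\le H\le\id$. The orbitals $w'e_r$ are orthonormal, so their total weight in $B$ is at most $b$. The probability that both particles of a state lie in $B$ is at most half their expected number in $B$. Hence $\tr H\le b/2$. We have
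\begin{align}
\tr X_B^2=\sum_{i,i'\subset B}|\langle\psi_i,H\psi_{i'}\rangle|^2.
\end{align}
For $i\ne i'$, condition on the two orbitals of $\psi_i$. Then $\psi_{i'}$ is isotropic in a space of dimension $\binom{b-2}2$, and so
\begin{align}
\Ex|\langle\psi_i,H\psi_{i'}\rangle|^2\le\frac{\tr H^2}{\binom b2\binom{b-2}2}=O(b^{-3}).
\end{align}
For $i=i'$, the vector $\psi_i\otimes\psi_i$ is a Haar translate of a highest-weight vector of the irreducible representation of shape $(2,2)$. It is therefore isotropic in a space of dimension $b^2(b^2-1)/12$, and
\begin{align}
\Ex\langle\psi_i,H\psi_i\rangle^2\le\frac{12(\tr H)^2}{b^2(b^2-1)}=O(b^{-2}).
\end{align}
Summing these bounds gives $\Ex\tr X_B^2=O(1/b)$.

The function $\nrm{X_B}^{1/2}$ thus has mean $O(b^{-1/4})$. It is the norm of the exterior square of the block unitary, multiplied on both sides by fixed contractions, so it is $2$-Lipschitz. By concentration on $\mathrm U(b)$, except with probability $ne^{-u}$, every block satisfies
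\begin{align}
\nrm{X_B}=O(q^{-1/2}+u/q)=O(q^{-1/2}).
\end{align}

Truncate the $X_B$ at this level, and apply Eqs.~\eqref{eq:chernoff} and~\eqref{eq:meanXB}. Except with a further probability $ne^{-u}$, we obtain $\nrm\Delta^2=O(u/\sqrt q)$. Substituting into Eq.~\eqref{eq:split} proves the lemma.
\end{proof}

\section{Regularity of perturbed circuits}\label{app:smooth}

Theorem~\ref{thm:smooth} follows by combining Lemma~\ref{lem:guarantee} with the next lemma, each with failure probability $\delta/2$.

\begin{lemma}[Perturbed circuits are regular]
Under the hypotheses of Theorem~\ref{thm:smooth}, with probability at least $1-\delta$, the circuit is $(k,\sigma)$-regular for $\sigma=\min\{\sigma_0,(\rho\delta/n)^c\}$. The constant $c$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $N=\binom nk$ and $x_{j,a}=v_{j,a}+\rho z_{j,a}$. Put $\tilde\phi_j=x_{j,1}\wedge\dots\wedge x_{j,k}$, so that $\phi_j=\tilde\phi_j/\nrm{\tilde\phi_j}$.

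\emph{A small-ball bound.} Let $f$ be a fixed multilinear form in $r$ of the vectors $x_{j,a}$, with some coefficient of modulus at least $1/N$. For $0<s\le1$,
\begin{align}
\Pr\big[|f|<N^{-1}(s\rho/\sqrt n)^r\big]\le rs^2.\label{eq:smallball}
\end{align}
To see this, start from the basis vectors that select that coefficient, and replace them by the random vectors one at a time. If the current value has modulus $y$, the next value is a complex Gaussian of variance at least $\rho^2y^2/n$. Its modulus is below $s\rho y/\sqrt n$ with probability at most $s^2$.

\emph{Test vectors.} For each $j$, choose a unit vector $b_j$ orthogonal to all $\phi_l$ with $l\ne j$, as a function of those vectors alone. For each $i<j$, let $\mc L_{ij}$ be the orthogonal complement of $\{\phi_l:l\ne i,j\}$. Its dimension is at least $5N/6$. Since $n\ge25k$, Lemma~\ref{lem:omega}(b) gives
\begin{align}
\dim\Sym^2\mc L_{ij}\ge\frac{25}{72}N^2>\dim\ker\Omega.
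\end{align}
We can therefore choose a unit vector $b_{ij}\in\Sym^2\mc L_{ij}$ that is orthogonal to $\ker\Omega$ and independent of gates $i$ and $j$.

Consider the $t^2$ quantities
\begin{align}
\langle b_j,\tilde\phi_j\rangle,\qquad\langle b_{ij},\tilde\phi_i\otimes\tilde\phi_j\rangle,\qquad\langle\phi_i,\tilde\phi_j\rangle,
\end{align}
where $i<j$. In each, the left vector has unit norm and is independent of the right vector. After conditioning on the left vector, Eq.~\eqref{eq:smallball} applies with $r\le2k$. Taking $s^2=\delta/(4kt^2)$ makes the total failure probability at most $\delta/2$.

By Markov's inequality, $\nrm{x_{j,a}}^2\le4kt/\delta$ for all $j$ and $a$, except with probability $\delta/2$. This bounds every $\nrm{\tilde\phi_j}$. With probability at least $1-\delta$, we conclude that
\begin{align}
|\langle b_j,\phi_j\rangle|,\ |\langle b_{ij},\phi_i\otimes\phi_j\rangle|,\ |\langle\phi_i,\phi_j\rangle|\ \ge\zeta,
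\end{align}
where $\zeta=(\rho\delta/n)^{c'}$ and $c'$ depends only on $k$.

\emph{The three conditions.} The first bound gives $\nrm{\Phi y}\ge|\langle b_j,\Phi y\rangle|\ge\zeta|y_j|$ for every $j$. Thus (R1) holds with constant $\zeta/\sqrt t$.

For (R2), let $X=\sum_{i,j}c_{ij}\phi_i\otimes\phi_j$, with symmetric coefficients that vanish on the diagonal. Since $b_{ij}\perp\ker\Omega$, Lemma~\ref{lem:omega}(b) gives
\begin{align}
\nrm{\Omega X}\ge|\langle b_{ij},X\rangle|=2|c_{ij}|\,|\langle b_{ij},\phi_i\otimes\phi_j\rangle|.
\end{align}
By the second bound, (R2) holds with constant $\zeta/t$.

The third bound gives (R3) with constant $\zeta$, because the commutator of two projectors has norm at most one.
\end{proof}

\end{document}
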